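\documentclass[leqno]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{A short proof of the T-Sylvester preconditioner bound\\
for the delay Lyapunov equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jarlebring and Poloni solve the delay Lyapunov equation of
$\dot x(t)=A_0x(t)+A_1x(t-\tau)$ by a Krylov method with a T-Sylvester
preconditioner, which contains a parameter $c\neq0$. Their main theorem
says that, for an exponentially stable system in which no two eigenvalues
of $A_0$ (equal or distinct) sum to zero, the preconditioned operator is
within $\mathcal O(\|A_1\|)$ of the identity as $A_1\to0$. We give a short
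proof, which uses only the standard Lyapunov equation and a two-term Taylor
recurrence. It needs no stability assumption, and it gives an explicit
constant that does not involve $c$. The constant depends on $\tau$,
$\|A_0\|$ and the norm of the inverse Lyapunov operator of $A_0$. The
original statement omits the last of these quantities, and we show by
an example that it cannot be omitted.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $A_0,A_1\in\RR^{n\times n}$ and $\tau>0$, and consider the time-delay
system
\begin{equation}\label{eq:tds}
\dot x(t)=A_0x(t)+A_1x(t-\tau).
\end{equation}
Given $W=W^T\in\RR^{n\times n}$, its delay Lyapunov equation asks for a
continuous matrix function $U$ on $[-\tau,\tau]$ with
\begin{subequations}\label{eq:dlyap}
\begin{align}
U'(t)&=U(t)A_0+U(t-\tau)A_1,\qquad t>0,\label{eq:de}\\
U(-t)&=U(t)^T,\label{eq:sym}\\
-W&=U(0)A_0+A_0^TU(0)+U(\tau)^TA_1+A_1^TU(\tau).\label{eq:alg}
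\end{align}
\end{subequations}
The solution is used to build Lyapunov functionals \cite{Kh} and to
evaluate $\mathcal H_2$-norms \cite{JVM}. Its existence and uniqueness are
treated in \cite{KP,Kh}.

Jarlebring and Poloni \cite{JP} turn \eqref{eq:dlyap} into a linear system
$L_c(X)=-W$ for $X=U(\tau/2)$. They solve it iteratively, with the operator
$\tilde L_c$ obtained by setting $A_1=0$ as a preconditioner. A different
large-scale method, based on spectral discretization, was later given in
\cite{MZ}. The main theorem of \cite{JP}, Theorem~7 there, states that
\begin{equation}\label{eq:rho}
\rho:=\max_{X\neq0}\frac{\|\tilde L_c^{-1}(L_c(X))-X\|_F}{\|X\|_F}
=\mathcal O(\|A_1\|)\qquad(A_1\to0),
\end{equation}
provided that \eqref{eq:tds} is exponentially stable, $c\neq0$, and $A_0$
has no Hamiltonian eigenpairing (Definition~\ref{def:ham} below). The proof
in \cite{JP} is the only one we know. It uses the solvability theorem for
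T-Sylvester equations \cite{KSW,DD}, a growth bound for a vectorized
differential equation of order $2n^2$, and a variation-of-constants
estimate for an error equation.

Our proof needs none of these three tools. The operator $L_c$ is the sum of
a T-Sylvester term and a symmetric term. The preconditioner cancels the
T-Sylvester operator in the first, and acts on the second through a
standard Lyapunov equation. The matrices that remain are sums of one Taylor
series, to which we apply the triangle inequality. This last step follows
the classical power series proof of
$\|e^{A+E}-e^A\|\le e^{\|A\|+\|E\|}-e^{\|A\|}$; see
\cite[Section~6.2]{HJ}. A reduction of T-Sylvester equations with a
nonsingular coefficient to discrete-time Lyapunov equations was found by
Oozawa, Sogabe, Miyatake and Zhang \cite{OSMZ}. In the special case needed
here it is enough to take antisymmetric parts.

One clause of the original statement has to be corrected. The constant in
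\eqref{eq:rho} is said there to depend only on $\|A_0\|$, $\tau$ and $c$,
whereas the proof gives a constant depending on $A_0$, $\tau$ and $c$ (see
\cite[Lemma~10]{JP}). The clause is false as printed. We prove the
corrected statement in a stronger form: stability is not assumed, $c$
drops out, and $A_0$ enters only through $\|A_0\|$ and the norm of its
inverse Lyapunov operator.

Section~\ref{sec:reform} recalls $L_c$ and derives the Taylor series. For
completeness, it also proves the equivalence of $L_c(X)=-W$ with
\eqref{eq:dlyap} for exponentially stable systems and $c\ne0$. The main
theorem is proved in Section~\ref{sec:precond}, independently of that
equivalence. Section~\ref{sec:examples} contains the counterexample and a
lower bound for the constant.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\|\cdot\|_F$ for the Frobenius norm. Both matrix norms are invariant under
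transposition, and $\|MN\|_F\le\|M\|_F\|N\|$. Throughout,
\[
h:=\tau/2,\qquad a:=\|A_0\|,\qquad b:=\|A_1\|.
\]

\section{Reformulation of the delay Lyapunov equation}\label{sec:reform}

\subsection{The operator $L_c$}

\begin{definition}[{\cite[Definition~1]{JP}}]
For $X\in\RR^{n\times n}$, let $Z_1,Z_2$ solve
\begin{equation}\label{eq:ivp}
Z_1'=Z_1A_0+Z_2^TA_1,\qquad Z_2'=-Z_1^TA_1-Z_2A_0,\qquad Z_1(0)=Z_2(0)=X.
\end{equation}
For $c\in\RR$, put $T(Y):=A_0^TY+Y^TA_0+c(Y-Y^T)$ and
\begin{equation}\label{eq:L}
L_c(X):=T(Z_2(h))+Z_1(h)^TA_1+A_1^TZ_1(h).
\end{equation}
\end{definition}

A single power series solves \eqref{eq:ivp}. Define
\begin{equation}\label{eq:series}
X_0:=X,\qquad X_{k+1}:=X_kA_0+(-1)^kX_k^TA_1,\qquad
Z(t):=\sum_{k\ge0}\frac{t^k}{k!}X_k.
\end{equation}
The recurrence gives
\begin{equation}\label{eq:coeff}
\|X_k\|_F\le(a+b)^k\|X\|_F,
\end{equation}
so the series converges for all $t$. Termwise differentiation gives
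$Z'(t)=Z(t)A_0+Z(-t)^TA_1$. Hence $Z_1(t)=Z(t)$ and $Z_2(t)=Z(-t)$.

\subsection{Equivalence}

The next result, \cite[Theorem~3]{JP}, explains the role of $L_c$. In
\cite{JP} it is deduced from a uniqueness theorem of Kharitonov and
Plischke \cite{KP}. We argue directly, although the key device, the
second-order equation \eqref{eq:second}, is borrowed from their theory (see
also \cite[Chapter~2]{Kh}).

Recall that \eqref{eq:tds} is \emph{exponentially stable} if there are
$\alpha,\beta>0$ such that all solutions satisfy
$\|x(t)\|\le\alpha e^{-\beta t}\max_{[-\tau,0]}\|x\|$ for $t\ge0$. This
holds if and only if all zeros of $\det(\lambda I-A_0-e^{-\lambda\tau}A_1)$
have negative real part \cite{HV}. In particular, it is preserved when
$A_0$ and $A_1$ are both transposed.

\begin{theorem}[Equivalence]\label{thm:equiv}
Let \eqref{eq:tds} be exponentially stable, $c\neq0$ and $W=W^T$. Then
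\eqref{eq:dlyap} has exactly one solution $U$, and $X=U(\tau/2)$ is the
only solution of $L_c(X)=-W$.
\end{theorem}

\begin{proof}
It suffices to consider real $U$, since the imaginary part of a solution
solves \eqref{eq:dlyap} with $W=0$. Given $X$, the function $Y(t):=Z(t-h)$
satisfies
\begin{equation}\label{eq:Y}
Y'(t)=Y(t)A_0+Y(\tau-t)^TA_1,\qquad t\in\RR.
\end{equation}
Separating symmetric and antisymmetric parts in \eqref{eq:L}, we see that
$L_c(X)=-W$ if and only if $Y(0)$ is symmetric and $Y$ satisfies
\eqref{eq:alg}. In that case the restriction of $Y$ to $[0,\tau]$, extended
by \eqref{eq:sym}, solves \eqref{eq:dlyap}. Conversely, if $U$ solves
\eqref{eq:dlyap}, then the pair $U(h+t),U(h-t)$ solves \eqref{eq:ivp} on
$[0,h]$ with $X=U(h)$, so that $U=Y$ on $[0,\tau]$ and $L_c(X)=-W$. The two
solution sets are thus in bijection, and it remains to show that $L_c$ is
injective.

Let $L_c(X)=0$. By \eqref{eq:Y}, the function $V(t):=Y(\tau-t)^T$ satisfies
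$Y'-YA_0=VA_1$ and $V'+A_0^TV=-A_1^TY$. Eliminating $V$ gives
\begin{equation}\label{eq:second}
Y''+A_0^TY'-Y'A_0-A_0^TYA_0+A_1^TYA_1=0.
\end{equation}
Transposition shows that $Y(-t)^T$ also solves \eqref{eq:second}. The two
solutions have the same initial data, because $Y(0)=Y(0)^T$ and because
\eqref{eq:alg} with $W=0$ reads $Y'(0)+Y'(0)^T=0$. Therefore
$Y(t)=Y(-t)^T$, and \eqref{eq:Y} becomes $Y'(t)=Y(t)A_0+Y(t-\tau)A_1$ on
$\RR$. So the columns of $Y^T$ solve the transposed system, which is
exponentially stable. They are bounded on $[0,\infty)$, and hence on $\RR$
by the symmetry of $Y$. Applying the stability estimate from an initial
time tending to $-\infty$ gives $Y=0$, and so $X=Y(h)=0$.
\end{proof}

\section{Preconditioning}\label{sec:precond}

For $A_1=0$ we have $Z(t)=Xe^{tA_0}$, and \eqref{eq:L} reduces to the
preconditioner
\[
\tilde L_c(X):=T\bigl(Xe^{-hA_0}\bigr).
\]
As in \cite{JP}, we take $c\neq0$. For $c=0$ all values of $\tilde L_c$ are
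symmetric, so it has no inverse when $n\ge2$.

\begin{definition}[Hamiltonian eigenpairing, {\cite[Definition~6]{JP}}]
\label{def:ham}
The matrix $A_0$ has \emph{no Hamiltonian eigenpairing} if
$\lambda_i+\bar\lambda_j\neq0$ for all its eigenvalues
$\lambda_i,\lambda_j$.
\end{definition}

The Lyapunov operator $\Lambda(S):=A_0^TS+SA_0$ has the eigenvalues
$\lambda_i+\lambda_j$ \cite[Section~4.4]{HJ}. Since $A_0$ is real, the
condition says exactly that $\Lambda$ is invertible. We then set
\[
\kappa:=\max\bigl\{\|\Lambda^{-1}(C)\|_F:\ C=C^T,\ \|C\|_F=1\bigr\}.
\]

\begin{theorem}[Quality of the preconditioner]\label{thm:main}
Suppose that $A_0$ has no Hamiltonian eigenpairing and that $c\neq0$. Then
$\tilde L_c$ is invertible, and for all $A_1,X\in\RR^{n\times n}$,
\begin{equation}\label{eq:main}
\|\tilde L_c^{-1}(L_c(X))-X\|_F\le
\Bigl(\frac\tau2+2\kappa\Bigr)e^{\tau(\|A_0\|+\|A_1\|/2)}\,
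\|A_1\|\,\|X\|_F.
\end{equation}
In particular, \eqref{eq:rho} holds with a constant depending only on
$\|A_0\|$, $\kappa$ and $\tau$.
\end{theorem}

\begin{proof}
Let $T(Y)=C$ with $C$ symmetric. The antisymmetric part of this equation is
$c(Y-Y^T)=0$, so $Y=Y^T$ and $\Lambda(Y)=C$. Taking $C=0$ shows that $T$ is
invertible, and then $T^{-1}=\Lambda^{-1}$ on symmetric matrices. Applying
$\tilde L_c^{-1}=T^{-1}(\cdot)\,e^{hA_0}$ to \eqref{eq:L}, we obtain
\begin{equation}\label{eq:identity}
\tilde L_c^{-1}(L_c(X))-X=
\Bigl[Z(-h)-Xe^{-hA_0}
+\Lambda^{-1}\bigl(Z(h)^TA_1+A_1^TZ(h)\bigr)\Bigr]e^{hA_0}.
\end{equation}

Let $\|X\|_F=1$. Since $X_{k+1}-XA_0^{k+1}=(X_k-XA_0^k)A_0\pm X_k^TA_1$,
induction with \eqref{eq:coeff} gives
$\|X_k-XA_0^k\|_F\le(a+b)^k-a^k$. Multiplying this inequality and
\eqref{eq:coeff} by $h^k/k!$ and summing over $k$ yields
\begin{equation}\label{eq:sums}
\|Z(\pm h)-Xe^{\pm hA_0}\|_F\le e^{h(a+b)}-e^{ha}\le hb\,e^{h(a+b)},
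\qquad \|Z(h)\|_F\le e^{h(a+b)}.
\end{equation}
The bracket in \eqref{eq:identity} therefore has Frobenius norm at most
$(h+2\kappa)\,b\,e^{h(a+b)}$. As $\|e^{hA_0}\|\le e^{ha}$, this proves
\eqref{eq:main}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A small example}

The constant in \eqref{eq:rho} cannot depend only on $\|A_0\|$, $\tau$ and
$c$. Fix $\tau>0$ and $c\neq0$, and for $0<\varepsilon\le1$ take
\[
A_0=\diag(-1,-\varepsilon),\qquad A_1=\diag(0,-\varepsilon),\qquad
X=\diag(0,1).
\]
There is no Hamiltonian eigenpairing. The system is also exponentially
stable. Indeed, a root of
$\lambda+\varepsilon=-\varepsilon e^{-\lambda\tau}$ with
$\operatorname{Re}\lambda\ge0$ would satisfy
$|\lambda+\varepsilon|\le\varepsilon$, which forces $\lambda=0$, and $0$ is
not a root.

In \eqref{eq:series} we find $X_1=-2\varepsilon X$ and $X_2=0$, so
$Z(t)=(1-2\varepsilon t)X$. Hence $L_c(X)=-4\varepsilon X$ and
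$\tilde L_c(X)=-2\varepsilon e^{\varepsilon h}X$, which gives
\[
\tilde L_c^{-1}(L_c(X))-X=(2e^{-\varepsilon h}-1)X.
\]
As $\varepsilon\to0$ the relative error tends to $1$, although $\|A_0\|=1$
and $\|A_1\|=\varepsilon\to0$. In this example $\kappa=1/(2\varepsilon)$.

\subsection{A lower bound}

The factor $\kappa$ is also needed when $A_0$ is held fixed and
$A_1\to0$.

\begin{proposition}[Dependence on $\kappa$]
Suppose that $A_0$ has no Hamiltonian eigenpairing, $c\neq0$, and
$A_1=\delta I$. Then $\rho$, defined in \eqref{eq:rho}, satisfies
\[
\liminf_{\delta\downarrow0}\frac{\rho}{\delta}\ge
2\kappa\,e^{-\tau a}-\frac\tau2\,e^{\tau a}.
\]
\end{proposition}

\begin{proof}
Choose $C=C^T$ with $\|C\|_F=1$ and $\|\Lambda^{-1}(C)\|_F=\kappa$. Put
$X=Ce^{-hA_0}$, so that $\|X\|_F\le e^{ha}$. By \eqref{eq:sums},
$Z(h)\to C$ as $\delta\to0$. The term of \eqref{eq:identity} containing
$\Lambda^{-1}$ is thus $2\delta\Lambda^{-1}(C)e^{hA_0}+o(\delta)$, and
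\[
\|\Lambda^{-1}(C)e^{hA_0}\|_F\ge\kappa e^{-ha}\ge
\kappa e^{-\tau a}\|X\|_F.
\]
By \eqref{eq:sums} again, the rest of \eqref{eq:identity} has norm at most
$h\delta e^{\tau a+h\delta}\|X\|_F$. Subtract, divide by $\delta\|X\|_F$,
and let $\delta\to0$.
\end{proof}

If all eigenvalues of $A_0$ have negative real part, these systems are
exponentially stable for small $\delta$, because $(\lambda I-A_0)^{-1}$ is
bounded on $\operatorname{Re}\lambda\ge0$. So the stability hypothesis of
\cite{JP} does not remove the linear dependence on $\kappa$.

\section{Concluding remarks and outlook}

The proof of Theorem~\ref{thm:main} has two consequences for the algorithm
of \cite{JP}, both under the hypotheses of that theorem. First, $c$ appears
neither in \eqref{eq:identity} nor in
$\tilde L_c^{-1}(W)=\Lambda^{-1}(W)e^{hA_0}$. The left-preconditioned
linear system is therefore the same for every $c\neq0$.

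Second, the preconditioner can be applied without a T-Sylvester solver. For
$S$ symmetric and $N$ antisymmetric,
$T(S+N)=\Lambda(S)+(A_0^TN-NA_0)+2cN$, and the first two terms are
symmetric. Hence, for any $C$, we have $T^{-1}(C)=S+N$ with
\[
N=\frac{C-C^T}{4c},\qquad
A_0^TS+SA_0=\frac{C+C^T}{2}-A_0^TN+NA_0.
\]
The last equation can be solved by the Bartels--Stewart algorithm
\cite{BS}. The T-Sylvester solves dominate the timings reported in
\cite{JP}, so this may be useful in practice. We have not tested it
numerically.

The bound \eqref{eq:main} grows exponentially with $\tau\|A_0\|$. It
therefore does not explain the nearly grid-independent convergence observed
in \cite{JP} for a discretized wave equation, which would require an
estimate that uses the structure of $A_0$.

\end{document}
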